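\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\title{Scenario Reduction for Distributionally Robust Optimization:\\ A Short Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributionally robust optimization (DRO) problem can be made smaller by merging its scenarios into clusters. Aigner, Denzler, Liers, Pokutta and Sharma proved that, for monotone and homogeneous objectives, this costs at most a factor $\alpha\beta$, where $\alpha$ and $\beta$ bound the ratios between scenarios and their representatives. We give a simpler proof of their theorem. We regard the reduced problem as the original one, with the same ambiguity set, evaluated at a rounded random vector. The guarantee then takes three inequalities and no computation on individual clusters. The proof covers arbitrary ambiguity sets, discrete and continuous scenario sets, and every degree of homogeneity. It also applies to worst-case quantiles.
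\end{abstract}

\section{Introduction}

When the distribution of an uncertain parameter is only partly known, \emph{Distributionally Robust Optimization (DRO)} judges a decision by its largest expected cost over a family of candidate distributions. Such models grow with the number of scenarios, so one would like to keep only a few representatives and still control the loss in solution quality. The main theorem of Aigner et al.~\cite[Theorem~2.4]{ADLPS} provides this control without any condition on the shape of the family. The purpose of this note is to simplify its proof.

\paragraph*{Problem setting}
Let $\mX$ be any set of feasible decisions and $\mS\subseteq\R^m$ a scenario set. Let $\mP$, the \emph{ambiguity set}, be any nonempty family of probability distributions on $\mS$. For a real-valued cost $f(x,s)$, the problem is
\begin{equation}\label{DRO}\tag{DRO}
\inf_{x\in\mX}\ \sup_{\prob\in\mP}\E_{s\sim\prob}[f(x,s)].
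\end{equation}
Inequalities between vectors are componentwise. Scenario sets, clusters and the functions $f(x,\cdot)$ are understood to be measurable.

\paragraph*{Motivation for rounding}
The original and the reduced problem take suprema over distributions on two different spaces. Most of the proof in~\cite{ADLPS} is spent moving between them. It splits the integral into clusters, extracts the cluster probabilities, compares the two decisions, turns the probabilities back into integrals, and reassembles the clusters. These conversions become unnecessary if the representative is treated as a function of the original scenario, because both costs are then random variables on the same space.

\subsection{Related Work}

In stochastic optimization, scenario reduction is classically analyzed through distances between distributions~\cite{DGR}. Describing a discrete approximation as a finitely valued function of the original random vector is standard in quantization~\cite{Pages}, and we take this device from there.

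In robust optimization, Goerigk and Hughes~\cite{GH} obtain a multiplicative guarantee for one representative. Goerigk and Khosravi~\cite[Theorems~2 and~9]{GK} prove $\alpha\beta$-guarantees for several representatives, and Fairbrother et al.~\cite{FGK} also exploit the feasible set. The theorems of~\cite{GH,GK} ask less of the representatives than we do, but they concern the worst case over a finite scenario set and do not cover a general ambiguity set. Their proofs pass to the reduced objective, use optimality, and pass back. This familiar pattern underlies both the proof in~\cite{ADLPS} and ours.

For the DRO theorem itself, the only earlier proof we know is that of~\cite{ADLPS}. The properties of worst-case expectation that we use, monotonicity and positive homogeneity, are two of the axioms of coherent risk measures~\cite{ADEH}. That maps with these properties preserve multiplicative bounds is a basic fact in the theory of Hilbert's projective metric; see~\cite{LN}. None of our proofs relies on a cited result.

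\subsection{Contribution}

The guarantee is due to~\cite{ADLPS}, and its original proof is already elementary. This note adds the following.
\begin{enumerate}
\item We prove the guarantee \emph{without decomposing over clusters}. The proof gives the factor explicitly for every scaling function allowed in~\cite{ADLPS}.
\item We give proofs of a few lines for the accompanying bounds on $\alpha\beta$.
\item We show that the guarantee does not depend on additivity of the expectation, so that it also holds for \emph{worst-case quantiles}.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:main} contains the complete proof of the main theorem. Section~\ref{sec:partition} treats the choice of representatives and clusters, and Section~\ref{sec:ext} treats quadratic objectives and quantiles.

\section{Approximation Guarantee for the Reduced DRO Problem}\label{sec:main}

We first recall the hypotheses and the reduced problem of~\cite{ADLPS}, and then prove the guarantee.

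\subsection{Rounding Scenarios}

\begin{assumption}\label{ass:f}
There is a function $C\colon(0,\infty)\to[0,\infty)$ such that, for all $x\in\mX$, $u,v\in(0,\infty)^m$ and $\lambda>0$:
\begin{enumerate}
\item[(i)] Monotonicity: $u\le v$ implies $f(x,u)\le f(x,v)$.
\item[(ii)] Homogeneity: $f(x,\lambda v)\le C(\lambda)f(x,v)$.
\end{enumerate}
\end{assumption}

Fix a partition of $\mS$ into nonempty clusters $\mS_1,\dots,\mS_K$, and representatives $\tilde s_1,\dots,\tilde s_K$, which need not lie in $\mS$. The \emph{rounding map} $q$ is given by
\[
q(s)=\tilde s_j\qquad\text{for } s\in\mS_j .
\]

\begin{assumption}\label{ass:s}
All scenarios and representatives are strictly positive, and $\alpha,\beta>0$ satisfy
\begin{equation}\label{eq:ab}
s\le\alpha\,q(s)\quad\text{and}\quad q(s)\le\beta\,s\qquad\text{for all } s\in\mS.
\end{equation}
\end{assumption}

Condition~\eqref{eq:ab} is the defining property of $\alpha$ and $\beta$ in~\cite[Lemma~2.3]{ADLPS}, where $\mS$ is compact and strictly positive. In that case such constants exist: all scenarios and representatives lie in a cube $[a,b]^m$ with $a>0$, so $\alpha=\beta=b/a$ will do. We allow every pair satisfying~\eqref{eq:ab}, in particular the smallest one, and so need no formula for it.

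All worst-case expectations below are finite. Indeed, $f(x,s)$ lies between $f(x,q(s)/\beta)$ and $f(x,\alpha q(s))$, and $q$ takes finitely many values.

\subsection{Reduced Ambiguity Set}

Each representative receives the probability of its cluster. This gives the ambiguity set $\tilde{\mP}=\{(\prob(\mS_1),\dots,\prob(\mS_K)):\prob\in\mP\}$ and the problem
\begin{equation}\label{DROred}\tag{DROred}
\inf_{x\in\mX}\ \sup_{\tilde p\in\tilde{\mP}}\ \sum_{j=1}^K \tilde p_j\,f(x,\tilde s_j).
\end{equation}

\begin{theorem}[Aigner et al.~\cite{ADLPS}]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:s}, every solution $\tilde x$ of~\eqref{DROred} and every $x\in\mX$ satisfy
\[
\sup_{\prob\in\mP}\E_{s\sim\prob}[f(\tilde x,s)]\ \le\ C(\alpha)C(\beta)\,\sup_{\prob\in\mP}\E_{s\sim\prob}[f(x,s)].
\]
\end{theorem}

\begin{proof}
Write $W[\,\cdot\,]=\sup_{\prob\in\mP}\E_{s\sim\prob}[\,\cdot\,]$. This operation preserves pointwise inequalities and commutes with nonnegative constant factors. By the definition of the expectation of a step function, the objective of~\eqref{DROred} is $W[f(x,q(s))]$. By Assumption~\ref{ass:f}, for every decision $y\in\mX$,
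\begin{equation}\label{eq:scale}
u\le\lambda v\quad\Longrightarrow\quad f(y,u)\le C(\lambda)f(y,v).
\end{equation}
Using in turn $s\le\alpha q(s)$, the optimality of $\tilde x$, and $q(s)\le\beta s$, we therefore get
\[
W[f(\tilde x,s)]\ \le\ C(\alpha)\,W[f(\tilde x,q(s))]\ \le\ C(\alpha)\,W[f(x,q(s))]\ \le\ C(\alpha)C(\beta)\,W[f(x,s)].\qedhere
\]
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item Theorem~2.4 of~\cite{ADLPS} is written under the convention $C(\lambda)=\lambda$, announced after Assumption~2.1 there. We recover it, with the factor $\alpha\beta$, by taking $x$ to be a solution of~\eqref{DRO}. The choice $C(\lambda)=\lambda^\gamma$ gives the factor $(\alpha\beta)^\gamma$ of~\cite[Remark~1]{ADLPS}.
\item The proof in~\cite{ADLPS} connects the corresponding three inequalities by eight equalities that split, aggregate, disaggregate and reassemble integrals. Here, the identification of the reduced objective replaces all eight. The componentwise verification of explicit constants in~\cite[Lemma~2.3]{ADLPS} is not needed either. What remains is one inequality for each of the three facts that link the two problems.
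\end{enumerate}
\end{remark}

\subsection{Sharpness of the Bound}

An example in~\cite[Section~2.3]{ADLPS} approaches the factor $\alpha\beta$ in the limit. If ties are allowed, a smaller variant attains the bound for every degree $\gamma>0$. Take any $\alpha,\beta>0$ with $\alpha\beta\ge1$, as~\eqref{eq:ab} requires, and set
\[
\mX=\{(1,0),(0,1)\},\qquad \mS=\{(\alpha,1/\beta)\},\qquad \tilde s_1=(1,1),\qquad f(x,s)=\max\{x^\top s,0\}^\gamma .
\]
Both assumptions hold, with $C(\lambda)=\lambda^\gamma$. Both decisions solve~\eqref{DROred}, while their true costs are $\alpha^\gamma$ and $\beta^{-\gamma}$. The ratio is $(\alpha\beta)^\gamma=C(\alpha)C(\beta)$. In particular, the factor in Theorem~\ref{thm:main} cannot be replaced by $\alpha\beta$ for general $C$.

\section{Scenario Partitioning}\label{sec:partition}

We next ask how small $\alpha\beta$ can be made. Throughout this section, $\mS\subset(0,\infty)^m$ is compact.

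\subsection{Optimal Representatives}

Let $\underline s^{\,j}$ and $\overline s^{\,j}$ be the componentwise infimum and supremum of $\mS_j$, and put $\rho=\max_{i,j}\overline s^{\,j}_i/\underline s^{\,j}_i$. For $K=1$, the following statement gives Lemma~3.1 and Corollary~3.2 of~\cite{ADLPS}.

\begin{lemma}\label{lem:rep}
For a fixed partition, the least value of $\alpha\beta$ over all positive representatives and all constants satisfying~\eqref{eq:ab} is $\rho$. For each $\theta\in[0,1]$, it is attained by the representatives $\tilde s_j=(1-\theta)\underline s^{\,j}+\theta\,\overline s^{\,j}$, $j=1,\dots,K$.
\end{lemma}

\begin{proof}
Any $s,s'\in\mS_j$ satisfy $s\le\alpha\tilde s_j\le\alpha\beta s'$, so $\alpha\beta\ge\rho$. For the stated representatives, put $\beta=1-\theta+\theta\rho$. From $\overline s^{\,j}\le\rho\,\underline s^{\,j}$ we get
\[
(\beta/\rho)\,\overline s^{\,j}\ \le\ \tilde s_j\ \le\ \beta\,\underline s^{\,j}.
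\]
Hence~\eqref{eq:ab} holds with $\alpha=\rho/\beta$.
\end{proof}

\subsection{Partitioning by a Geometric Grid}

Let $\underline s$ and $\overline s$ be the componentwise minimum and maximum of $\mS$. The next bound is~\cite[Theorem~3.3]{ADLPS}, where the grid is found by solving an auxiliary optimization problem. It is enough to write the grid down. Such grids are also standard for approximate Pareto sets~\cite{PY}.

\begin{theorem}
For positive integers $r_1,\dots,r_m$, there are a partition of $\mS$ into at most $\prod_i r_i$ clusters, representatives, and constants satisfying~\eqref{eq:ab} such that
\[
\alpha\beta\le\max_{i=1,\dots,m}(\overline s_i/\underline s_i)^{1/r_i}.
\]
\end{theorem}

\begin{proof}
Put $t_i=(\overline s_i/\underline s_i)^{1/r_i}$. Cut $[\underline s_i,\overline s_i]$ at the points $\underline s_it_i^k$, $0<k<r_i$, into at most $r_i$ disjoint intervals. As clusters, take the nonempty intersections of $\mS$ with products of these intervals. Within a cluster, coordinate $i$ varies by a factor of at most $t_i$. Thus $\rho\le\max_i t_i$, and Lemma~\ref{lem:rep} applies.
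\end{proof}

\section{Extension to Quadratic Objectives and Quantiles}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses the order on scenarios only through~\eqref{eq:ab} and~\eqref{eq:scale}. Suppose that the scenarios and representatives are finitely many positive definite matrices and that $f(x,Q)=x^\top Qx$. For the semidefinite order, \eqref{eq:scale} holds with $C(\lambda)=\lambda$ by definition. If~\eqref{eq:ab} holds in this order, the same proof gives the $\alpha\beta$-guarantee behind~\cite[Theorem~5.1]{ADLPS}.

The expectation can be replaced as well. For $\tau\in(0,1)$ and bounded measurable $h$, define the worst-case quantile, or value-at-risk,
\[
W_\tau[h]=\sup_{\prob\in\mP}\ \inf\{t\in\R:\prob(h\le t)\ge\tau\}.
\]
Like $W$, it preserves pointwise inequalities and commutes with nonnegative constant factors. Under $\prob$, the law of $q(s)$ is the aggregated distribution $\sum_j\prob(\mS_j)\delta_{\tilde s_j}$. Hence $W_\tau[f(x,q(s))]$ is the worst-case quantile of the cost over $\tilde{\mP}$. Theorem~\ref{thm:main} and its proof therefore remain valid when both problems use $\tau$-quantiles in place of expectations, although a quantile does not split into a sum over clusters.

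\section{Conclusion}

Aggregating probabilities over clusters amounts to rounding the random vector and leaving the ambiguity set unchanged. In this form, the theorem of Aigner et al.\ follows from two pointwise bounds and one use of optimality. The argument requires only monotonicity and positive homogeneity of the criterion that evaluates the random cost.

\begin{thebibliography}{9}

\bibitem{ADLPS}
K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta and K. Sharma.
Scenario reduction for distributionally robust optimization.
arXiv:2503.11484, 2025. Statement numbers refer to the version dated March 10, 2026.

\bibitem{ADEH}
P. Artzner, F. Delbaen, J.-M. Eber and D. Heath.
Coherent measures of risk.
\emph{Mathematical Finance} 9:203--228, 1999.

\bibitem{DGR}
J. Dupa\v{c}ov\'a, N. Gr\"owe-Kuska and W. R\"omisch.
Scenario reduction in stochastic programming.
\emph{Mathematical Programming} 95:493--511, 2003.

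\bibitem{FGK}
J. Fairbrother, M. Goerigk and M. Khosravi.
Problem-driven scenario reduction and scenario approximation for robust optimization.
arXiv:2410.08863, 2024.

\bibitem{GH}
M. Goerigk and M. Hughes.
Representative scenario construction and preprocessing for robust combinatorial optimization problems.
\emph{Optimization Letters} 13:1417--1431, 2019.

\bibitem{GK}
M. Goerigk and M. Khosravi.
Optimal scenario reduction for one- and two-stage robust optimization.
arXiv:2209.00499, 2022.

\bibitem{LN}
B. Lemmens and R. Nussbaum.
Birkhoff's version of Hilbert's metric and its applications in analysis.
arXiv:1304.7921, 2013.

\bibitem{Pages}
G. Pag\`es.
Introduction to vector quantization and its applications for numerics.
\emph{ESAIM: Proceedings and Surveys} 48:29--79, 2015.

\bibitem{PY}
C. H. Papadimitriou and M. Yannakakis.
On the approximability of trade-offs and optimal access of web sources.
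In \emph{Proceedings of the 41st IEEE Symposium on Foundations of Computer Science}, 86--92, 2000.

\end{thebibliography}

\end{document}
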